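# Multi-Fidelity Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion sampling when the score can be evaluated at any accuracy $\alpha$ (in $L^q$, $2\le q\le\infty$) for a price $c(\alpha)$. The aim is to reach total variation error $\varepsilon$ at the smallest expected cost. Under a scaling law $c(\alpha)=\alpha^{-\gamma}$, the best known samplers cost about $\varepsilon^{-\gamma}$, the price of one $\varepsilon$-accurate evaluation. We show that this is not optimal: in any fixed dimension, the optimal cost is $\varepsilon^{-\max\{\gamma-1,\gamma/q\}}$ up to logarithmic factors. This follows from upper and lower bounds for every non-increasing cost function, under only a second moment assumption on the data. We also treat autoregressive models, for which our bounds match in the sequence length as well.

## 1. Introduction

A diffusion model generates a sample by repeatedly evaluating an estimate of the score of a noised data distribution. Usually a whole family of estimates is available, and the accurate ones are expensive. Which of them should a sampler call, and how often?

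The main example is a family of neural networks of increasing sizes. Empirical scaling laws suggest that accuracy $\alpha$ takes about $\alpha^{-\gamma}$ operations per call; Jacot [10] measures $\gamma\approx2.5$ on an image dataset. The Euler–Maruyama scheme with a single network then costs $\varepsilon^{-\gamma-1}$ for an error $\varepsilon$. This was recently reduced to about $\varepsilon^{-\gamma}$ in two ways: by a multilevel scheme when $\gamma>2$ [10], and by a sampler that makes only polylogarithmically many calls in $1/\varepsilon$ [4].

**The price of one evaluation.** Both approaches stop at the cost of a single call to an $\varepsilon$-accurate network. In convex optimization this floor is real when accuracy is expensive [13]. For diffusion sampling, we know of neither a cheaper algorithm nor a lower bound, so the optimal exponent was open.

In this paper we determine it. We follow the approach that de Montbrun and Gerchinovitz [7] developed for certified multi-fidelity optimization. They count the queries needed at each accuracy separately. They prove these counts necessary by running the algorithm on exact answers and hiding a perturbation within the tolerance it requested. A sampler outputs no certificate, but its obligation to be correct for all targets plays the same role. What changes is that a query can be necessary with only a small probability, so the counts can be far below one.

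### 1.1. Setting

Fix $d\ge1$, $R\ge2$, $q\in[2,\infty]$, $\varepsilon\in(0,1/30]$, and a non-increasing function $c:(0,\infty)\to[0,\infty)$. Let $\mathcal P_R$ be the set of probability measures $\mu$ on $\mathbb R^d$ with $\int\|x\|^2d\mu\le R^2$. For $t\ge1$, let $p_t$ be the density of $\mu*\mathcal N(0,tI)$ and let $s_t=\nabla\ln p_t$ be its score.

The task is to sample from $p_1$. The unit of length is thus the early stopping noise level, and usual choices of this level make $R$ polynomial in $1/\varepsilon$.

> **Online Protocol:** Multi-fidelity diffusion sampling
>
> **Init:** A target $\mu\in\mathcal P_R$ and an environment $E\in\mathcal E(\mu)$ are fixed and hidden from the algorithm $A$.
>
> For $i=1,2,\dots$, until $A$ stops and outputs a point $\hat X\in\mathbb R^d$:
> 1. $A$ selects a noise level $t_i\ge1$, a point $x_i\in\mathbb R^d$ and an accuracy $\alpha_i>0$.
> 2. $A$ pays $c(\alpha_i)$ and receives $E_{\alpha_i}(t_i,x_i)$.

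**Definitions: environments and valid algorithms.** The set $\mathcal E(\mu)$ consists of all measurable maps $(\alpha,t,x)\mapsto E_\alpha(t,x)\in\mathbb R^d$ such that
$$\sqrt t\,\|E_\alpha(t,\cdot)-s_t\|_{L^q(p_t)}\le\alpha\qquad\text{for all }t\ge1,\ \alpha>0 .$$
This is the normalization of [16]. Score matching corresponds to $q=2$, while [10] works with $q=\infty$. The *noiseless* environment of $\mu$ is $E^*_\alpha(t,x)=s_t(x)$.

A randomized algorithm is *$\varepsilon$-valid* if, for all $\mu\in\mathcal P_R$ and $E\in\mathcal E(\mu)$, it stops almost surely and $\mathrm{TV}(\mathrm{Law}(\hat X),p_1)\le\varepsilon$.

**Sampling goal.** The *cost complexity* of $A$ against $E$ is $\sigma(A,E)=\mathbb E\sum_ic(\alpha_i)$. This is the long-run cost per sample when $A$ is used repeatedly. We want to determine
$$\sigma^*(\varepsilon)=\inf_{A\ \varepsilon\text{-valid}}\ \sup_{\mu\in\mathcal P_R}\ \sup_{E\in\mathcal E(\mu)}\sigma(A,E).$$

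### 1.2. Main contributions and outline of the paper

All our main bounds involve one quantity $S_\beta(\varepsilon)$, defined in (1) below.

- In Section 2 we construct an $\varepsilon$-valid algorithm whose cost is at most $d\,S_\beta(\varepsilon)$ up to logarithmic factors, with $1/\beta$ polylogarithmic.
- In Section 3 we prove a lower bound in terms of the same quantity. For $c(\alpha)=\alpha^{-\gamma}$, this identifies the optimal exponent as $\max\{\gamma-1,\gamma/q\}$. We also show that an exponent of at least $\gamma-1$ is needed on every compactly supported target.
- In Section 4 we consider autoregressive models whose accuracy is measured by the excess log-loss. For sequences of length $T$, both bounds are of the form $T\,S_\beta(\varepsilon)$.

For diffusion models we do not determine the optimal dependence on the dimension: our bounds differ by a factor that can be as large as $d$.

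The appendices contain examples (Appendix A), a postponed proof (Appendix B) and two auxiliary lemmas (Appendix C).

### 1.3. Related works

With a single $L^2$-accurate score estimate, polynomial guarantees for general data were obtained in [6], and a nearly linear dependence on $d$ in [2]. Chen, Chewi, Daskalakis and Rakhlin [4] achieved a polylogarithmic dependence on $1/\varepsilon$ with *first-order rejection sampling* (FORS). Xun and Price [16] proved that about $\sqrt d$ calls are necessary, and [17, 18] study the optimal number of calls further. These works count calls to one estimate. If that estimate has accuracy about $\varepsilon$, its first call already costs $\varepsilon^{-\gamma}$.

Our algorithm is built on FORS. From [4] we take the Poisson acceptance step (see also [3]) and the integration along a Gaussian rotation, a device of Maurey and Pisier [14].

**Multilevel methods.** Telescoping sums over accuracy levels come from multilevel Monte Carlo [9] and its randomized version [15]. The closest work to ours is [10], which inserts a Bernoulli-thinned telescoping sum into the Euler–Maruyama scheme. For Lipschitz drifts and uniformly accurate approximations, it reaches root mean square *pathwise* error $\varepsilon$ at cost $\varepsilon^{-\max\{\gamma,2\}}$, with an extra logarithm at $\gamma=2$. We use the same kind of sum, but inside an acceptance probability, and we control only the law of the output. The variance of the sum then no longer matters, and only its range does.

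**Lazy and noisy evaluations.** Refining an evaluation only when an acceptance decision requires it is the principle of the series method [8]. That method needs pointwise error bounds, which we do not have when $q<\infty$. We clip instead. The resulting bias is similar to the one behind the $1/\varepsilon$ complexity of log-concave sampling with finite-variance stochastic gradients [5, 12]. The correction in Section 4 resembles the residual distribution of speculative decoding [11], which however evaluates the large model at every position.

**Certified optimization.** Certificates were used to obtain instance-dependent lower bounds in [1], and in [7] for priced accuracies. Our protocol and the scheme of our lower bounds are adapted from [7].

### 1.4. Notation

**Standard notation.** We write $[x]_\lambda$ for the projection of $x\in\mathbb R$ onto $[-\lambda,\lambda]$, so that $|x-[x]_\lambda|=(|x|-\lambda)_+$. The standard Gaussian density is $\varphi$. The symbol $\lesssim$ hides absolute constants. Let $r\in[1,2]$ satisfy $1/q+1/r=1$.

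**The complexity quantity $S_\beta(\varepsilon)$.** Set $m=\lceil\log_2(1/\varepsilon)/r\rceil$ and, for $\beta>0$,
$$S_\beta(\varepsilon)=\sum_{k=0}^m\rho_k\,c(\beta\varepsilon_k),\qquad \varepsilon_k=2^{-k}\varepsilon^{1/q},\qquad\rho_k=2^{-rk}.\tag{1}$$
We will use that
$$\varepsilon/2<\varepsilon_m\le\varepsilon,\qquad \varepsilon/4<\rho_m\le\varepsilon,\qquad \varepsilon_k^q=\varepsilon\rho_k^{q-1}\ \text{ if }q<\infty.\tag{2}$$

Here is the intuition. An error of $L^q$ norm $\varepsilon_k$ may have size $u$ on a region of mass $(\varepsilon_k/u)^q$. It then moves the output law by about $u(\varepsilon_k/u)^q$, which exceeds $\varepsilon$ only if $u<\rho_k$. A relative error of size $u$ can be repaired by looking at it with probability $u$ and amplifying the correction by $1/u$. Accuracy $\varepsilon_k$ should therefore be needed with frequency $\rho_k$.

## 2. The MF-FORS Algorithm, and its Cost Complexity

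Let $C_0$ be a sufficiently large absolute constant; the constants hidden in $\lesssim$ do not depend on it. Set
$$\Lambda=C_0\ln\frac{dR}{\varepsilon},\qquad\beta=\Lambda^{-3},\qquad h=\frac1{16d\Lambda^2},\qquad\omega=d^{r/2-1}\le1 .$$
Let $N$ be the smallest integer with $(1+h)^N\ge(2R/\varepsilon)^2$. For $C_0$ large enough,
$$N\le\Lambda/h=16d\Lambda^3,\qquad m+1\le\Lambda,\qquad16m\beta\le1,\qquad Ne^{-\Lambda/8}\le\varepsilon^2/\Lambda^2.\tag{3}$$

Algorithm 1 moves down the noise levels $(1+h)^j$ by rejection sampling with a Gaussian proposal. The acceptance test uses bounded estimates $W$ of the log-density at the proposed point, up to an additive constant. Each $W$ involves the coarsest score estimate, and occasionally a clipped correction from a finer one.

> **Algorithm 1:** MF-FORS (Multi-Fidelity First-Order Rejection Sampling)
>
> 1. Draw $y\sim\mathcal N(0,(1+h)^NI)$.
> 2. For $j=N-1,\dots,0$, with $t=(1+h)^j$ and $\eta=ht$:
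>    - (a) Draw $z\sim\mathcal N(0,I)$ and $J\sim\mathrm{Poisson}(2)$. Obtain $W_1,\dots,W_J$ from independent calls to Estimate$(t,y,z)$.
>    - (b) With probability $\prod_{i\le J}(1+W_i)/2$, set $y\leftarrow y+\sqrt\eta\,z$ and go to the next $j$. Otherwise return to (a).
> 3. Output $y$.
>
> **Estimate$(t,y,z)$:**
>
> 1. Draw independently $\theta\sim\mathrm{Unif}[0,\pi/2]$, $Z'\sim\mathcal N(0,I)$ and $B_k\sim\mathrm{Bernoulli}(\omega\rho_k)$ for $1\le k\le m$.
> 2. Set $U=y+\sqrt\eta\,(z\sin\theta+Z'\cos\theta)$ and $V=z\cos\theta-Z'\sin\theta$.
> 3. Write $G_k=\frac\pi2\sqrt\eta\,\langle E_{\beta\varepsilon_k}(t,U),V\rangle$. Compute $G_0$, and compute $G_{k-1}$ and $G_k$ for those $k$ with $B_k=1$.
> 4. Return
> $$W=[G_0]_{1/2}+\sum_{k=1}^mB_k\left[\frac{G_k-G_{k-1}}{\omega\rho_k}\right]_{1/(2m)}\in[-1,1].$$

**Time complexity.** Apart from the score evaluations, a call to Estimate takes $O(d+m)$ operations on average, and there are $O(N)$ calls on average. The algorithm does not need to know $c$.

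We first analyze one iteration. Its error has two parts: the error of the finest estimate, which accumulates in Kullback–Leibler divergence, and the clipping bias, which accumulates in total variation.

**Lemma 2.1.** *Fix $\mu\in\mathcal P_R$, $E\in\mathcal E(\mu)$, $t\ge1$ and $\eta=ht$. Let $K_y$ be the conditional law of $X\sim p_t$ given $X+\sqrt\eta\,\xi=y$, where $\xi\sim\mathcal N(0,I)$ is independent of $X$. Let $\hat K_y$ be the law of the point accepted at Line 2(b) when starting from $y$. There is a kernel $K'$ such that, for $Y\sim p_{t+\eta}$,*
$$\mathbb E\,\mathrm{KL}(K_Y\|K'_Y)\lesssim h\beta^2\varepsilon^2+e^{-\Lambda},\qquad\mathbb E\,\mathrm{TV}(K'_Y,\hat K_Y)\lesssim\frac{m^2\beta^2\varepsilon}d+e^{-\Lambda/8}.$$

*Proof.* Consider a call to Estimate$(t,Y,Z)$ with $Z\sim\mathcal N(0,I)$ independent of $Y$. By rotation invariance, $U\sim p_{t+2\eta}$, and $V\sim\mathcal N(0,I)$ is independent of $(Y,U)$. Set $a=\frac\pi2\sqrt\eta$, so that $a^2\Lambda^2\le t/(4d)$, and define
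$$G=a\langle s_t(U),V\rangle,\qquad\Delta_k=E_{\beta\varepsilon_k}(t,\cdot)-s_t,\qquad D_k=G_k-G=a\langle\Delta_k(U),V\rangle .$$
Let $\ell=p_{t+2\eta}/p_t$. Lemma C.1 and Markov's inequality give
$$\mathbb E\,e^{\pm\Lambda G}\le2,\qquad\mathbb P(\ell(U)>e)\le2e^{-\Lambda}.\tag{4}$$
Moreover, for every measurable $\psi\ge0$,
$$\mathbb E\big[\psi(U)\mathbf 1_{\ell(U)\le e}\big]\le e\int\psi\,p_t.\tag{5}$$

*The three kernels.* Define
$$w=\mathbb E[G\mid Y,Z],\qquad b=\mathbb E\big[[D_m]_1\mid Y,Z\big],\qquad\hat w=\mathbb E[W\mid Y,Z].$$
Since $dU/d\theta=\sqrt\eta\,V$, integrating over $\theta$ gives
$$w(y,z)=\ln p_t(y+\sqrt\eta z)-\mathbb E\ln p_t(y+\sqrt\eta Z').$$
By Bayes' rule, $K_y$ is therefore the law of $y+\sqrt\eta z$ when $z$ has density proportional to $\varphi e^{w}$.

Line 2(b) accepts $z$ with probability $\mathbb E[((1+\hat w)/2)^J]=e^{\hat w-1}$. Hence $\hat K_y$ corresponds in the same way to $\varphi e^{\hat w}$. We let $K'_y$ correspond to $\varphi e^{w+b}$.

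Since $\mathbb E[w\mid Y]=0$, Jensen's inequality and (4) yield
$$\mathbb E[e^w\mid Y]\ge1,\qquad\mathbb E[e^w\mathbf 1_{w>1}]\le e^{1-\Lambda}\,\mathbb Ee^{\Lambda w}\lesssim e^{-\Lambda}.\tag{6}$$

*First inequality.* Since $|b|\le1$,
$$\mathrm{KL}(K_y\|K'_y)=\ln\mathbb E_{K_y}e^b-\mathbb E_{K_y}b\le\mathbb E_{K_y}[e^b-1-b]\le\mathbb E_{K_y}b^2 .$$
By (6), the average of the right-hand side over $Y$ is at most $\mathbb E[e^wb^2]\lesssim\mathbb Eb^2+e^{-\Lambda}$. By (4), (5) and $q\ge2$,
$$\mathbb Eb^2\le\mathbb E\min\{D_m^2,1\}\le2e^{-\Lambda}+ea^2\|\Delta_m\|_{L^2(p_t)}^2\lesssim e^{-\Lambda}+h\beta^2\varepsilon^2 .$$

*Second inequality.* For nonnegative functions $f,g$, the total variation between their normalizations is at most $\|f-g\|_1/\|g\|_1$. Here $\|\varphi e^{\hat w}\|_1\ge1/e$, and
$$|e^{w+b}-e^{\hat w}|\le e^2|w+b-\hat w|+e^{w+1}\mathbf 1_{w>1}.$$
By (6) and Jensen's inequality, it thus suffices to bound $\mathbb E|G+[D_m]_1-\bar W|$, where
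$$\bar W=[G_0]_{1/2}+\sum_{k=1}^m[G_k-G_{k-1}]_{\omega\rho_k/(2m)}$$
is the average of $W$ over $B_1,\dots,B_m$.

Let $\mathcal G$ be the event that $|G|\le1/4$, $\ell(U)\le e$, and $|\langle\Delta_k(U),V\rangle|\le\Lambda\|\Delta_k(U)\|$ for all $k$. By (4) and the Gaussian tail bound,
$$\mathbb P(\mathcal G^c)\le4e^{-\Lambda/4}+2e^{-\Lambda}+2(m+1)e^{-\Lambda^2/2}\lesssim e^{-\Lambda/4}.$$
By Cauchy–Schwarz and (4), the contribution of $\mathcal G^c$ is at most $\mathbb E[(|G|+2)\mathbf 1_{\mathcal G^c}]\lesssim e^{-\Lambda/8}$.

Now set $\lambda_k=\omega\rho_k/(16m)$. We have $G+D_m=G_0+\sum_{k\ge1}(G_k-G_{k-1})$ and $\rho_k\ge\rho_{k-1}/4$. Therefore, on $\mathcal G$,
$$\begin{aligned}|G+[D_m]_1-\bar W|&\le(|D_m|-1)_++\big(|D_0|-\tfrac14\big)_++\sum_{k=1}^m\Big(|D_k-D_{k-1}|-\frac{\omega\rho_k}{2m}\Big)_+\\&\le2\sum_{k=0}^m(|D_k|-\lambda_k)_+ .\end{aligned}$$
On $\mathcal G$ we also have $|D_k|\le\sqrt{t/d}\,\|\Delta_k(U)\|$.

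If $q=\infty$, this gives $|D_k|\le\beta\omega\rho_k\le\lambda_k$ almost surely on $\mathcal G$, so the sum vanishes. If $q<\infty$, we use $(x-\lambda)_+\le x^q\lambda^{1-q}$, then (5), then (2) and $\omega^{1-q}=d^{q/2-1}$:
$$\mathbb E\big[(|D_k|-\lambda_k)_+\mathbf 1_{\mathcal G}\big]\le e\,\lambda_k^{1-q}d^{-q/2}(\beta\varepsilon_k)^q=e(16m)^{q-1}\beta^q\frac\varepsilon d .$$
Since $2e(m+1)\le16m$, the contribution of $\mathcal G$ is at most $(16m\beta)^q\varepsilon/d\le(16m\beta)^2\varepsilon/d$. ∎

**Theorem 2.2.** *MF-FORS is $\varepsilon$-valid. For every non-increasing cost $c$, every $\mu\in\mathcal P_R$ and every $E\in\mathcal E(\mu)$, with $\beta=\Lambda^{-3}$,*
$$\sigma(\text{MF-FORS},E)\le500\,\Lambda^3\Big(d\,c(\beta\varepsilon_0)+d^{r/2}S_\beta(\varepsilon)\Big)\le1000\,\Lambda^3\,d\,S_\beta(\varepsilon).$$

Two comments precede the proof.

**Related upper bounds.** Take $c(\alpha)=\alpha^{-\gamma}$ and ignore logarithms. The bound is $d\,\varepsilon^{-\max\{\gamma-1,\gamma/2\}}$ for $q=2$, and $d+\sqrt d\,\varepsilon^{1-\gamma}$ for $q=\infty$. For every $\gamma>0$, the exponent of $1/\varepsilon$ is smaller than the exponent $\gamma$ that follows from [4]. It is also smaller than the exponent $\max\{\gamma,2\}$ of [10], whose error criterion is different.

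**Expected versus worst-case cost.** For small $\varepsilon$, most runs never call the finest estimate, but the remaining runs are expensive. Proposition 3.2 shows that such runs cannot be avoided.

*Proof of Theorem 2.2.* Suppose first that Line 1 draws $y$ from $p_{(1+h)^N}$. The chain with kernels $K$ then has marginals $p_{(1+h)^j}$ and ends at $p_1$. We apply Lemma C.2 to the kernels of Lemma 2.1. By (3), its two error terms satisfy
$$\kappa\lesssim Nh\beta^2\varepsilon^2+Ne^{-\Lambda}\lesssim\frac{\varepsilon^2}{\Lambda^2},\qquad\delta\lesssim\Lambda^5\beta^2\varepsilon+Ne^{-\Lambda/8}\lesssim\frac\varepsilon\Lambda .$$
For $C_0$ large enough, the output is thus within $\varepsilon/2$ of $p_1$. By convexity and Pinsker's inequality, the actual initial law is within $R/(2(1+h)^{N/2})\le\varepsilon/4$ of $p_{(1+h)^N}$. This proves validity.

Each proposal is accepted with probability at least $e^{-2}$ and makes two calls to Estimate on average. Since $c$ is non-increasing, a call has expected cost at most $c(\beta\varepsilon_0)+2\omega\sum_{k\ge1}\rho_kc(\beta\varepsilon_k)$. By Wald's identity,
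$$\sigma(\text{MF-FORS},E)\le2e^2N\big(c(\beta\varepsilon_0)+2\omega S_\beta(\varepsilon)\big).$$
We conclude with $N\le16d\Lambda^3$ and $d\omega=d^{r/2}$. ∎

## 3. Lower Bound

We now show that the frequencies $\rho_k$ cannot be improved, even when every answer received by the algorithm happens to be exact.

**Theorem 3.1.** *Let $q<\infty$. There is a constant $b_q$, depending only on $q$, such that the following holds. If $\zeta\in(0,\varepsilon]$ and $R\ge b_q\varepsilon^{-5}\zeta^{-2}$, then for some $\mu\in\mathcal P_R$ with noiseless environment $E^*$, every $\varepsilon$-valid algorithm $A$ satisfies*
$$\sigma(A,E^*)\ge\min\Big\{\frac{S_{1600}(\varepsilon)}{40},\ \varepsilon\,c(\zeta)\Big\}.$$
*If $q=\infty$, then for every $R\ge2$ the bound $\sigma(A,E^*)\ge S_{1600}(\varepsilon)/40$ holds with $\mu=\delta_0$.*

The last term of $S_\beta(\varepsilon)$ is needed on each individual target, as in certified optimization.

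**Proposition 3.2.** *Let $q\in[2,\infty]$, and let $\mu$ be any distribution supported in the centered ball of radius $R/2$. Against the noiseless environment of $\mu$, every $\varepsilon$-valid algorithm $A$ requests an accuracy below $4R^3\varepsilon$ with probability at least $\varepsilon$. In particular, $\sigma(A,E^*)\ge\varepsilon\,c(4R^3\varepsilon)$.*

Together with Theorem 2.2, these results give the optimal exponent. The computation is in Appendix A.

**Corollary 3.3.** *Fix $d$, $q$ and $c(\alpha)=\alpha^{-\gamma}$ with $\gamma>0$. Let $R=\varepsilon^{-p}$ for a fixed $p>7+2/\gamma$. As $\varepsilon\to0$, up to powers of $\ln(1/\varepsilon)$,*
$$\sigma^*(\varepsilon)\ \text{ is of order }\ \varepsilon^{-\max\{\gamma-1,\ \gamma/q\}}.$$
*If $\gamma\ge r$ or $q=\infty$, the same holds for every fixed $R\ge2$.*

**On the term $\varepsilon c(\zeta)$.** Gaussian smoothing spreads a local change of $\mu$ over the whole space, so an extremely accurate query may detect it from afar. The second term in Theorem 3.1 accounts for this strategy. Whenever $c$ is unbounded, this term is inactive for $\zeta$ small and $R$ large enough.

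The proofs rely on two lemmas. The first is the sampling counterpart of the indistinguishability argument of [7]. Primes denote quantities associated with $\mu'$.

**Lemma 3.4.** *Let $\mu,\mu'\in\mathcal P_R$ and let $\mathcal Q$ be a measurable set of queries $(t,x,\alpha)$. Assume that the map $E'$ equal to $s'_t(x)$ on $\mathcal Q$ and to $s_t(x)$ elsewhere belongs to $\mathcal E(\mu')$. Then, against the noiseless environment $E^*$ of $\mu$, every $\varepsilon$-valid algorithm makes a query in $\mathcal Q$ with probability at least $\mathrm{TV}(p_1,p_1')-2\varepsilon$.*

*Proof.* Run the algorithm against $E^*$ and $E'$ with the same internal randomness. The outputs coincide unless the first run makes a query in $\mathcal Q$. Their laws are within $\varepsilon$ of $p_1$ and $p'_1$ respectively, so the triangle inequality gives the claim. ∎

The second lemma provides the perturbations. It is proved in Appendix B.

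**Lemma 3.5.** *Let $d=1$, $q<\infty$, $M\ge16$ and $u\in[0,1]$. Let $\mu$ be uniform on $\{M,2M,\dots,nM\}$. For $I\subset\{1,\dots,n\}$, obtain $\mu'$ by moving each atom $iM$ with $i\in I$ to $iM+u$. Set $\mathcal X_I=\bigcup_{i\in I}[iM-M/2,\,iM+M/2)$. Then, for all $t\ge1$ and a constant $C_q$ depending only on $q$,*
$$\sqrt t\,\Big\|s'_t-s_t-\frac ut\mathbf 1_{\mathcal X_I}\Big\|_{L^q(p'_t)}\le\frac{C_qn^2}{\sqrt M},\qquad p'_t(\mathcal X_I)\le\frac{2|I|}n,\qquad\mathrm{TV}(p_1,p_1')\ge\frac{u|I|}{5n}.$$

*Proof of Theorem 3.1.* Let $n$ be the power of two with $1/(40\varepsilon)<n\le1/(20\varepsilon)$. Let $Q(\alpha)$ be the expected number of queries with accuracy smaller than $\alpha$ that $A$ makes against $E^*$. We will show that, unless $q<\infty$ and $\sigma(A,E^*)\ge\varepsilon c(\zeta)$,
$$Q(\tau_j)\ge\frac{2^{-j}}{20}\quad\text{for }0\le j\le\log_2n,\qquad\text{where }\tau_j=10\cdot2^{-j/r}\varepsilon^{1/q}.\tag{7}$$
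All targets below are supported on the first coordinate axis. Their scores agree in the other coordinates, so the estimates reduce to $d=1$.

*First case: $q=\infty$.* Take $\mu=\delta_0$ and $\mu'=\delta_u$ with $u=2^{-j}\ge20\varepsilon$. Then $\sqrt t\,|s_t'-s_t|\le u\le\tau_j$ and $\mathrm{TV}(p_1,p_1')\ge u/5$. Lemma 3.4 with $\mathcal Q=\{\alpha<\tau_j\}$ gives $Q(\tau_j)\ge u/10$.

*Second case: $q<\infty$.* Take $\mu$ as in Lemma 3.5 with $M=R/(2n)$. For $b_q$ large enough, $M\ge16$ and $C_qn^2/\sqrt M\le\zeta$. If $A$ requests an accuracy below $\zeta$ with probability at least $1/(20n)\ge\varepsilon$, then $\sigma(A,E^*)\ge\varepsilon c(\zeta)$. Assume from now on that it does not.

Fix $j$ and split $\{1,\dots,n\}$ into $n2^{-j}$ groups of size $2^j$. For a group $I$, consider the measure $\mu'\in\mathcal P_R$ of Lemma 3.5 with $u=2^{-j}$. That lemma gives
$$\sqrt t\,\|(s'_t-s_t)\mathbf 1_{\mathcal X_I^c}\|_{L^q(p_t')}\le\zeta,\qquad\sqrt t\,\|s'_t-s_t\|_{L^q(p_t')}\le\zeta+2^{-j/r}(80\varepsilon)^{1/q}\le\tau_j,$$
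where we used $\zeta\le\varepsilon\le2^{-j/r}\varepsilon^{1/q}$. Hence Lemma 3.4 applies to
$$\mathcal Q=\{\alpha<\zeta\}\cup\{\alpha<\tau_j,\ x\in\mathcal X_I\}.$$
Since $\mathrm{TV}(p_1,p_1')-2\varepsilon\ge1/(10n)$, the algorithm queries $\mathcal X_I$ at an accuracy below $\tau_j$ with probability at least $1/(20n)$. The $n2^{-j}$ regions $\mathcal X_I$ are disjoint, and summing over them gives (7).

*From (7) to the cost.* For $0\le k\le m$, take $j=\min\{\lfloor rk\rfloor,\log_2n\}$. By (2), $\rho_k\le2^{-j}\le160\rho_k$. Hence $\tau_j\le1600\varepsilon_k$ and $Q(1600\varepsilon_k)\ge\rho_k/20$.

Set $c_k=c(1600\varepsilon_k)$ and $c_{-1}=0$; this sequence is non-decreasing. A query of accuracy $\alpha$ costs at least $\sum_k(c_k-c_{k-1})\mathbf 1_{\alpha<1600\varepsilon_k}$. Summing by parts and using $\rho_{k+1}\le\rho_k/2$, we obtain
$$\sigma(A,E^*)\ge\frac1{20}\sum_{k=0}^m(c_k-c_{k-1})\rho_k\ge\frac1{40}\sum_{k=0}^m\rho_kc_k=\frac{S_{1600}(\varepsilon)}{40}.\qquad∎$$

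*Proof of Proposition 3.2.* Let $\mu'$ be the translate of $\mu$ by $u=14R\varepsilon\le R/2$ along the first axis, so that $\mu'\in\mathcal P_R$.

Under $p_1$, the first coordinate lies in $[-R,R]$ with probability at least $2/3$. This range is covered by at most $3R/u$ intervals of length $u$, so one of them has probability at least $2u/(9R)\ge3\varepsilon$. Comparing distribution functions at its right endpoint gives $\mathrm{TV}(p_1,p_1')\ge3\varepsilon$.

Next, $\nabla s_t(x)=-I/t+\mathrm{Cov}(X\mid X+\sqrt t\xi=x)/t^2$ with $X\sim\mu$. Its operator norm is at most $R^2/(4t)$, so $\sqrt t\,\|s'_t-s_t\|_\infty\le4R^3\varepsilon$. Lemma 3.4 with $\mathcal Q=\{\alpha<4R^3\varepsilon\}$ completes the proof. ∎

## 4. Variant: Next-Token Evaluations (a.k.a. Autoregressive Setting)

Let the target now be a distribution $P$ on $\mathcal V^T$, where $\mathcal V$ is a finite vocabulary with at least two tokens. An environment is a family $(P_\alpha)_{\alpha>0}$ of autoregressive models with excess log-loss $\mathrm{KL}(P\|P_\alpha)\le\alpha^2$. A query consists of a prefix $v$ and an accuracy $\alpha$. It costs $c(\alpha)$ and returns the next-token distribution $P_\alpha(\cdot\mid v)$.

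An algorithm is $\varepsilon$-valid if its output is within $\varepsilon$ of $P$ in total variation, for all targets and environments. Let $\sigma^*_{\rm AR}(\varepsilon)$ be the resulting min-max expected cost. We take $q=2$ in (1), so that $\rho_k=4^{-k}$ and $\varepsilon_k^2=\varepsilon\rho_k$.

**Algorithm.** Set $\beta=1/(8\sqrt m)$. At the current prefix $v$, write $\pi_k=P_{\beta\varepsilon_k}(\cdot\mid v)$. Select level $k\in\{1,\dots,m\}$ with probability $\rho_k$, and level $0$ otherwise. At level $0$, draw the next token from $\pi_0$. At level $k\ge1$, draw it from the normalized positive part of
$$\nu_k=\pi_0+\frac{\pi_k-\pi_{k-1}}{\rho_k}.$$

**Theorem 4.1.** *If $T\ge2\log_2(1/\varepsilon)$, then for every non-increasing cost $c$,*
$$\frac T{40}\,S_{1600}(\varepsilon)\le\sigma^*_{\rm AR}(\varepsilon)\le2T\,S_{1/(8\sqrt m)}(\varepsilon).$$

The vocabulary size plays no role. For $c(\alpha)=\alpha^{-\gamma}$, the optimal cost is $T\varepsilon^{-\max\{\gamma-1,\gamma/2\}}$ up to powers of $\ln(1/\varepsilon)$. Decoding from one $\varepsilon$-accurate model costs $T\varepsilon^{-\gamma}$.

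*Proof.* *Upper bound.* Each token has expected cost at most $c(\beta\varepsilon_0)+2\sum_{k\ge1}\rho_kc(\beta\varepsilon_k)\le2S_\beta(\varepsilon)$. It remains to check validity.

Each signed measure $\nu_k$ has total mass one, and
$$\Big(1-\sum_{k\ge1}\rho_k\Big)\pi_0+\sum_{k\ge1}\rho_k\nu_k=\pi_m .$$
Replacing $\nu_k$ by its normalized positive part moves it by $2\|(\nu_k)_-\|_1$ in $\ell^1$. The law $\hat\pi$ of the next token therefore satisfies
$$\mathrm{TV}(\pi_m,\hat\pi)\le\sum_{k=1}^m\big\|(\pi_{k-1}-\pi_k-\rho_k\pi_0)_+\big\|_1 .$$
For real $x,y,z$ and $\rho>0$,
$$x^2-y^2\le2x(x-y)\le\frac{\rho x^2}2+\frac{2(x-y)^2}\rho\le\rho z^2+\rho(x-z)^2+\frac{2(x-y)^2}\rho .$$
Apply this to the square roots of $\pi_{k-1},\pi_k,\pi_0$. With $H^2(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2^2$, we get
$$\mathrm{TV}(\pi_m,\hat\pi)\le\sum_{k=1}^m\Big(\frac{2H^2(\pi_{k-1},\pi_k)}{\rho_k}+\rho_kH^2(\pi_{k-1},\pi_0)\Big).$$

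Draw the prefixes from $P$. By the triangle inequality for $H$, the bound $H^2\le\mathrm{KL}$ and the chain rule, the expected sum of $H^2(\pi_k,\pi_l)$ over the $T$ positions is at most $2\beta^2\varepsilon(\rho_k+\rho_l)$.

We can thus apply Lemma C.2 to the kernels $P(\cdot\mid v)$, $\pi_m$ and $\hat\pi$, with $\kappa\le\beta^2\varepsilon^2$ and $\delta\le22m\beta^2\varepsilon$. The total variation error is at most $(3\beta/\sqrt2+44m\beta^2)\varepsilon\le\varepsilon$.

*Lower bound.* Let $n$ and $\tau_j$ be as in the proof of Theorem 3.1, and let $l=\log_2n\le T/2$. Take $P$ uniform on $\{0,1\}^T$, with $P_\alpha=P$ for all $\alpha$.

Fix $0\le j\le l$ and split $\{0,1\}^l$ into groups of size $2^j$. For a group $I$ and a position $i>l$, define $P'$ by raising the probability of token $1$ to $(1+2^{-j})/2$ at every prefix of length $i-1$ that starts with an element of $I$. Then
$$\mathrm{TV}(P,P')=\frac1{2n},\qquad\mathrm{KL}(P'\|P)\le\frac{2^{-j}}n\le\tau_j^2 .$$
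Answering with $P$ when $\alpha\ge\tau_j$ and with $P'$ otherwise is therefore an environment for $P'$.

By the coupling of Lemma 3.4, the algorithm queries a modified prefix at an accuracy below $\tau_j$ with probability at least $1/(2n)-2\varepsilon\ge1/(10n)$. There are at least $n2^{-j}T/2$ pairs $(I,i)$, and their sets of modified prefixes are disjoint. Hence (7) holds with an extra factor $T$, and the last step of the proof of Theorem 3.1 gives the result. ∎

## Appendix A. Polynomial costs, and proof of Corollary 3.3

For $c(\alpha)=\alpha^{-\gamma}$,
$$S_\beta(\varepsilon)=\beta^{-\gamma}\varepsilon^{-\gamma/q}\sum_{k=0}^m2^{(\gamma-r)k}.$$

- If $\gamma<r$, the coarsest level dominates and $S_\beta(\varepsilon)$ is of order $\beta^{-\gamma}\varepsilon^{-\gamma/q}$.
- If $\gamma>r$, the finest level dominates and $S_\beta(\varepsilon)$ is of order $\beta^{-\gamma}\varepsilon^{1-\gamma}$.
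- If $\gamma=r$, these two expressions coincide and there is an extra factor $m+1$.

The upper bound in Corollary 3.3 follows from Theorem 2.2. For the lower bound, take $\zeta=\varepsilon^{1+1/\gamma}$ in Theorem 3.1. The condition on $R$ holds for small $\varepsilon$, and $\varepsilon c(\zeta)=c(\varepsilon)\ge S_{1600}(\varepsilon)/2$ by (2). For fixed $R$, use Proposition 3.2 when $\gamma\ge r$, and the last claim of Theorem 3.1 when $q=\infty$.

## Appendix B. Missing proof in Section 3

*Proof of Lemma 3.5.* Write $X\sim p_t'$ as $X=iM+u\mathbf 1_I(i)+\sqrt t\,\xi$, with $i$ uniform and $\xi$ standard Gaussian. Set
$$F=\sqrt t\,\big|s'_t(X)-s_t(X)-(u/t)\mathbf 1_{\mathcal X_I}(X)\big| .$$

*A pointwise bound.* For $v\in[0,u]$, let $s^v_t$ be the score when the atoms indexed by $I$ are moved by $v$. Set $z_l=(X-lM-v\mathbf 1_I(l))/\sqrt t$, and let $\pi_l\propto e^{-z_l^2/2}$ be the posterior weights. Then $s_t^v(X)=-\sum_l\pi_lz_l/\sqrt t$, and
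$$t\,|\partial_vs^v_t(X)|=\big|\pi(I)-\mathrm{Cov}_\pi(z,z\mathbf 1_I)\big|\le1+\sum_l\pi_lz_l^2 .$$
The entropy of $\pi$ equals $\frac12\sum_l\pi_lz_l^2+\ln\sum_le^{-z_l^2/2}$ and is at most $\ln n$. Therefore
$$\sum_l\pi_lz_l^2\le2\ln n+z_i^2\le2\ln n+(|\xi|+1)^2 .$$
Integrating over $v$ gives
$$F\le\frac{n\,\big(2+(|\xi|+1)^2\big)}{\sqrt t}.\tag{8}$$

*First inequality.* If $t\ge M$, it follows from (8). Assume now that $t<M$. On the event $|\xi|>\sqrt M/4$, we may multiply the right-hand side of (8) by $4|\xi|/\sqrt M\ge1$. This event thus contributes at most $n/\sqrt M$ to the $L^q$ norm, up to a constant depending on $q$.

On the complementary event, $\mathbf 1_{\mathcal X_I}(X)=\mathbf 1_I(i)$. Under both $\mu$ and $\mu'$, the $i$-th atom is within $M/4+1$ of $X$, and all other atoms are at distance at least $3M/4-1$. Each of the latter has posterior weight at most $e^{-M(M/2-2)/(2t)}\le e^{-M/8}$. Both posterior means are therefore within $n^2Me^{-M/8}$ of the respective $i$-th atom. Since $t(s'_t-s_t)$ is the difference of the posterior means, $F\le2n^2Me^{-M/8}\lesssim n^2/\sqrt M$.

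*Second inequality.* Condition on $\xi$, and note that an interval of length $M$ contains at most two atoms of $\mu'$.

*Third inequality.* Let $\mathcal H=\bigcup_{l\in\mathbb Z}[lM,\,lM+M/2)$. By periodicity,
$$p_1'(\mathcal H)-p_1(\mathcal H)=\frac{|I|}n\big(\mathbb P(\xi+u\in\mathcal H)-\mathbb P(\xi\in\mathcal H)\big).$$
The difference of probabilities is at least $u\varphi(1)-2u\sum_{l\ge0}\varphi(7+16l)\ge u/5$. ∎

## Appendix C. Useful lemmas

Both lemmas follow from standard arguments, which we include for completeness.

**Lemma C.1.** *With the notation of the proof of Lemma 2.1, $\mathbb E\,\ell(U)^\Lambda\le2$ and $\mathbb E\,e^{\pm\Lambda G}\le2$.*

*Proof.* The map $(x,y)\mapsto x^{1+\Lambda}y^{-\Lambda}$ is jointly convex. Hence $\mathbb E\,\ell(U)^\Lambda=\int p_{t+2\eta}^{1+\Lambda}p_t^{-\Lambda}$ is at most its value for $\mu=\delta_0$, which is
$$(1+2h)^{-\Lambda d/2}(1-2h\Lambda)^{-d/2}\le(1-2dh\Lambda)^{-1/2}\le2 .$$
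In particular, $\int\ell^2p_t=\mathbb E\,\ell(U)\le2$.

By Tweedie's formula, $\sqrt t\,s_t(x)=-\mathbb E[\xi\mid X+\sqrt t\xi=x]$ with $X\sim\mu$. Jensen's inequality then gives
$$\int e^{t\|s_t\|^2/(4d)}p_t\le\mathbb E\,e^{\|\xi\|^2/(4d)}=\Big(1-\frac1{2d}\Big)^{-d/2}\le2 .$$
Integrating over $V$, and using $a^2\Lambda^2\le t/(4d)$ and Cauchy–Schwarz, we obtain
$$\mathbb E\,e^{\pm\Lambda G}\le\int e^{t\|s_t\|^2/(8d)}\,\ell\,p_t\le2.\qquad∎$$

**Lemma C.2.** *Let $P,P',\hat P$ be the laws of three finite random sequences with the same initial law, and with transition kernels $K_j,K'_j,\hat K_j$ that may depend on the whole past. Set*
$$\kappa=\sum_j\mathbb E_P\,\mathrm{KL}(K_j\|K'_j),\qquad\delta=\sum_j\mathbb E_P\,\mathrm{TV}(K'_j,\hat K_j).$$
*Then $\mathrm{TV}(P,\hat P)\le3\sqrt{\kappa/2}+2\delta$.*

*Proof.* The chain rule and Pinsker's inequality give $\mathrm{TV}(P,P')\le\sqrt{\kappa/2}$.

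Couple $P'$ and $\hat P$ maximally at each step, as long as the two sequences agree. Let $\delta_j$ be $\mathrm{TV}(K'_j,\hat K_j)$ evaluated at the past of the first sequence, and let $\Sigma=\sum_j\delta_j$. The probability that the first disagreement occurs at a step $j$ with $\delta_1+\dots+\delta_j\le1$ is at most
$$\mathbb E_{P'}\sum_j\delta_j\mathbf 1_{\delta_1+\dots+\delta_j\le1}\le\mathbb E_{P'}\min\{\Sigma,1\}.$$
Any other disagreement implies $\Sigma>1$, which also has probability at most $\mathbb E_{P'}\min\{\Sigma,1\}$. Therefore
$$\mathrm{TV}(P',\hat P)\le2\,\mathbb E_{P'}\min\{\Sigma,1\}\le2\delta+2\,\mathrm{TV}(P,P'),$$
and the triangle inequality completes the proof. ∎
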